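# A short proof of the generalization bound for ranking on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Agarwal (2010) bounded the generalization error of ranking functions learned on a graph with Laplacian regularization. The known proof establishes stability of the algorithm, estimates the mean of the generalization gap by exchanging training and test examples, and controls the fluctuations by McDiarmid's inequality. We give a self-contained proof in which the last two steps are replaced by one calculation on a single pair of training examples. It uses no martingale, no second sample, and no quoted concentration inequality. The bound is recovered for directed and undirected graphs and for all values of the parameters, with a smaller coefficient in the confidence term.

**Keywords** Graphs · Ranking · Algorithmic stability · Generalization bounds · Exponential tilting

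## 1 Introduction

Objects that need to be ranked, such as proteins or chemical compounds, often come with a graph that records their similarities. Agarwal (2010) proposed to learn such a ranking by minimizing a pair-wise hinge loss plus a Laplacian penalty. The main theoretical result of that paper, its Theorem 2, says that with high probability the expected error of the learned ranking exceeds an empirical margin error by at most an explicit term of order $1/\sqrt m$, where $m$ is the sample size.

That theorem is deduced from Theorems 8 and 11 of Agarwal and Niyogi (2009), who adapt the method of Bousquet and Elisseeff (2002) to ranking. This is the simplest earlier proof we know. Once stability is established, it treats the mean and the fluctuations of the generalization gap separately. The mean is estimated by exchanging training examples with fresh ones. The fluctuations are controlled by the inequality of McDiarmid (1989), whose usual proof applies Hoeffding's lemma along an $m$-step martingale. Later work obtains better dependence on the stability parameter through longer arguments; see Feldman and Vondrák (2019), Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026a, 2026b), and, for pair-wise losses, Lei et al. (2020).

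Here we treat the mean and the fluctuations together. Let $\Delta$ be the gap, and weight each sample by $e^{t\Delta}$. The weight is symmetric in the examples, so the weighted mean of $\Delta$ can be computed from the first pair alone. Comparing with the function learned without that pair reduces the problem to a covariance of two bounded random variables, which Cauchy–Schwarz controls. The weighted mean is the derivative of $\ln \mathbf E e^{t\Delta}$, so the tail bound follows.

The closest argument we know is that of Feldman and Vondrák (2018) for point-wise losses, which builds on Bassily et al. (2016); see also Steinke and Ullman (2017). They draw many independent samples, select one with probability exponential in its gap, analyze the selection through differential privacy, and convert an expected maximum into a tail bound. For $\beta$-stable losses in $[0,1]$, this gives $8\sqrt{(2\beta+1/m)\ln(8/\delta)}$. The idea of using stability under an exponential weight is theirs, as is the square-root dependence on stability that appears in our bound. Feldman and Vondrák (2019) mention other derivations of this rate, which we have not seen, including one by Weinberger and Rakhlin that passes from a second moment bound to the moment generating function. Bounding the derivative of that function by a local perturbation is the strategy of Chatterjee (2007). Our contribution is the direct calculation with one sample and one pair, which removes the auxiliary constructions and loses nothing in the constants of Agarwal's theorem.

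Section 2 fixes the setting, and Sect. 3 recalls the algorithm. Section 4 contains the whole proof, and Sect. 5 concludes. Appendix A checks that the algorithm agrees with Agarwal's quadratic program. Appendix B proves a diameter estimate that is needed only for a corollary.

## 2 Problem formulation

Let $G=(V,E,w)$ be a weighted graph on $V=\{v_1,\dots,v_n\}$, and let $M>0$. An *example* is a labeled vertex $z=(v,y)\in V\times[0,M]$. The training sample $R=(z_1,\dots,z_m)$, with $m\ge2$, consists of independent examples from a distribution $\mathcal D$.

For a ranking function $f:V\to\mathbb R$ and examples $z=(v,y)$ and $z'=(v',y')$, put
$$\tau=|y-y'|,\qquad u=\operatorname{sign}(y-y')\,\big(f(v)-f(v')\big).$$
The ranking loss, the hinge ranking loss, and the $\gamma$ ranking loss (for $\gamma>0$) are the following functions of $(f,z,z')$:
$$\ell=\tau\big(\mathbf I_{\{u<0\}}+\tfrac12\mathbf I_{\{u=0\}}\big),\qquad \ell_{\mathsf h}=(\tau-u)_+,\qquad \ell_\gamma=\min\{\tau,(\tau-u/\gamma)_+\}. \tag{1}$$
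All three are symmetric in $z,z'$, and $0\le\ell\le\ell_\gamma\le M$. The expected and empirical errors are
$$\mathrm{er}_{\mathcal D}(f)=\mathbf E_{(z,z')\sim\mathcal D\times\mathcal D}\,\ell(f,z,z'),\qquad \widehat{\mathrm{er}}_R(f)=\binom m2^{-1}\sum_{r<s}\ell(f,z_r,z_s).$$
A superscript $\mathsf h$ or $\gamma$ means that $\ell$ is replaced by $\ell_{\mathsf h}$ or $\ell_\gamma$.

## 3 Ranking on undirected and directed graphs

We identify functions on $V$ with vectors in $\mathbb R^n$. Suppose first that $G$ is undirected, with weight matrix $(W_{ij})$ and degrees $d_i=\sum_jW_{ij}>0$. Its normalized Laplacian $\widetilde{\mathbf L}$ is the symmetric matrix with quadratic form
$$f^T\widetilde{\mathbf L}f=\frac12\sum_{i,j}W_{ij}\left(\frac{f_i}{\sqrt{d_i}}-\frac{f_j}{\sqrt{d_j}}\right)^2. \tag{2}$$
For directed $G$, replace $W_{ij}$ by $\pi_iP_{ij}$ and $d_i$ by $\pi_i$, where $P$ is the transition matrix of the (possibly teleporting) random walk on $G$ and $\pi$ is its positive stationary distribution (Chung 2005). Theorems 1 and 2 below use only that $\widetilde{\mathbf L}$ is symmetric and positive semi-definite.

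Let $\mathcal H$ be the column space of the pseudo-inverse $\widetilde{\mathbf L}^+$, with inner product $\langle f,g\rangle=f^T\widetilde{\mathbf L}g$ and norm $\|\cdot\|$. Given $\lambda>0$, the algorithm returns
$$f_R=\arg\min_{f\in\mathcal H}\big[\widehat{\mathrm{er}}^{\mathsf h}_R(f)+\lambda\|f\|^2\big] \tag{3}$$
(see Appendix A). The objective is continuous, coercive and strictly convex in $f$, and measurable in $R$. Hence $f_R$ exists, is unique, is measurable in $R$, and does not depend on the order of the examples.

Write
$$\kappa^2=\max_{1\le i\le n}\widetilde L^+_{ii},\qquad \kappa\ge0.$$
Since $\widetilde{\mathbf L}\widetilde{\mathbf L}^+$ is the orthogonal projection onto $\mathcal H$, every $f\in\mathcal H$ satisfies $f_i=\langle f,\widetilde{\mathbf L}^+\mathbf e_i\rangle$, where $\mathbf e_i$ is the $i$th coordinate vector. In particular $\|\widetilde{\mathbf L}^+\mathbf e_i\|^2=\widetilde L^+_{ii}$, so Cauchy–Schwarz gives
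$$|f(v)|\le\kappa\|f\|\qquad(f\in\mathcal H,\ v\in V). \tag{4}$$
By (1) and (4), as functions of $f\in\mathcal H$, the loss $\ell_{\mathsf h}$ is $2\kappa$-Lipschitz and the loss $\ell_\gamma$ is $(2\kappa/\gamma)$-Lipschitz.

## 4 Stability and generalization properties

We begin by measuring the effect of deleting examples. This is the standard strong convexity argument (Bousquet and Elisseeff 2002; Shalev-Shwartz et al. 2010).

**Lemma 1** (Deleting Examples) *For each set $I\subseteq\{1,\dots,m\}$ of $k$ indices, there is a function $g\in\mathcal H$, depending only on $(z_r)_{r\notin I}$, such that*
$$\|f_R-g\|\le\frac{4k\kappa}{\lambda m}.$$

*Proof* Write the objective in (3) as $J+B$, where $B$ collects the loss terms whose pair of indices meets $I$. Such pairs form a fraction at most $k(m-1)/\binom m2=2k/m$ of all pairs, so $B$ is $(4k\kappa/m)$-Lipschitz. Let $g$ minimize $J$ over $\mathcal H$. Since $J$ is a convex function plus $\lambda\|\cdot\|^2$, for $f\in\mathcal H$ and $0<s<1$ we have
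$$J(g)\le J\big((1-s)g+sf\big)\le(1-s)J(g)+sJ(f)-\lambda s(1-s)\|f-g\|^2.$$
Subtract $J(g)$, divide by $s$, and let $s\to0$. Taking $f=f_R$, which minimizes $J+B$, we get
$$\lambda\|f_R-g\|^2\le J(f_R)-J(g)\le B(g)-B(f_R)\le\frac{4k\kappa}{m}\|f_R-g\|.\qquad\square$$

The case $k=1$ gives Theorem 1 of Agarwal (2010).

**Theorem 1** (Stability) *If the samples $R$ and $R'$ agree except in one position, then $|f_R(v)-f_{R'}(v)|\le 8\kappa^2/(\lambda m)$ for every $v\in V$.*

*Proof* By Lemma 1, both $f_R$ and $f_{R'}$ are within $4\kappa/(\lambda m)$ of the same $g$. Now apply (4). $\square$

The generalization bound uses the case $k=2$ and one fact about bounded random variables. Its proof is the textbook proof of Hoeffding's lemma (Boucheron et al. 2013, Lemma 2.2), with the variance bound replaced by the corresponding covariance bound, known as Grüss's inequality.

**Lemma 2** (Exponential Weighting) *Let $X$ and $Y$ take values in intervals of lengths $a$ and $b$, and let $\mathbf EX=0$. Then for all $t\ge0$,*
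$$\mathbf E[Xe^{tY}]\le\frac{ab\,t}{4}\,\mathbf E[e^{tY}].$$

*Proof* The ratio $\mathbf E[Xe^{tY}]/\mathbf E[e^{tY}]$ vanishes at $t=0$. Its derivative is the covariance of $X$ and $Y$ under the probability measure with density $e^{tY}/\mathbf E[e^{tY}]$. Each variable is within half its interval's length of that interval's midpoint, so the standard deviations are at most $a/2$ and $b/2$. By Cauchy–Schwarz, the covariance is at most $ab/4$. $\square$

**Theorem 2** (Generalization Bound) *Let $\gamma>0$ and $0<\delta<1$. With probability at least $1-\delta$ over $R\sim\mathcal D^m$,*
$$\mathrm{er}_{\mathcal D}(f_R)<\widehat{\mathrm{er}}^\gamma_R(f_R)+\frac{32\kappa^2}{\gamma\lambda m}+\sqrt{M\left(\frac{16\kappa^2}{\gamma\lambda}+M\right)}\sqrt{\frac{2\ln(1/\delta)}{m}}. \tag{5}$$
*In particular, the bound of Agarwal (2010, Theorem 2) holds on the same event:*
$$\mathrm{er}_{\mathcal D}(f_R)<\widehat{\mathrm{er}}^\gamma_R(f_R)+\frac{32\kappa^2}{\gamma\lambda m}+\left(\frac{16\kappa^2}{\gamma\lambda}+M\right)\sqrt{\frac{2\ln(1/\delta)}{m}}. \tag{6}$$

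*Proof* Put
$$\Delta=\mathrm{er}^\gamma_{\mathcal D}(f_R)-\widehat{\mathrm{er}}^\gamma_R(f_R),\qquad \varepsilon=\frac{16\kappa^2}{\gamma\lambda m},\qquad \sigma^2=M\Big(\varepsilon+\frac Mm\Big).$$
Take $g$ from Lemma 1 with $I=\{1,2\}$. The $\ell_\gamma$-losses of $f_R$ and $g$ then differ by at most $\varepsilon$ on every pair of examples.

Hold $z_3,\dots,z_m$ fixed, which fixes $g$, and let $z_1,z_2$ vary. Then:

- The variable $X=\mathrm{er}^\gamma_{\mathcal D}(g)-\ell_\gamma(g,z_1,z_2)$ has mean zero and lies in an interval of length $M$.
- The gap $\Delta$ lies in an interval of length $4\varepsilon+4M/m$. Indeed, it is within $2\varepsilon$ of $\mathrm{er}^\gamma_{\mathcal D}(g)-\widehat{\mathrm{er}}^\gamma_R(g)$, and at most a fraction $4/m$ of the terms of $\widehat{\mathrm{er}}^\gamma_R(g)$ involve $z_1$ or $z_2$.

Applying Lemma 2 and then averaging over $z_3,\dots,z_m$ gives $\mathbf E[Xe^{t\Delta}]\le\sigma^2t\,\mathbf E[e^{t\Delta}]$ for $t\ge0$.

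Both $f_R$ and $\Delta$ are symmetric in the examples, so $\mathbf E[\ell_\gamma(f_R,z_r,z_s)e^{t\Delta}]$ is the same for all $r<s$. Therefore
$$\begin{aligned}
\mathbf E[\Delta e^{t\Delta}]&=\mathbf E\Big[\big(\mathrm{er}^\gamma_{\mathcal D}(f_R)-\ell_\gamma(f_R,z_1,z_2)\big)e^{t\Delta}\Big]\\
&\le\mathbf E\big[(2\varepsilon+X)e^{t\Delta}\big]\le(2\varepsilon+\sigma^2t)\,\mathbf E[e^{t\Delta}].
\end{aligned}\tag{7}$$
Since $\Delta$ is bounded, this says that $\frac{d}{dt}\ln\mathbf E[e^{t\Delta}]\le2\varepsilon+\sigma^2t$. Integrating from $0$ gives $\ln\mathbf E[e^{t\Delta}]\le2\varepsilon t+\sigma^2t^2/2$, and Markov's inequality gives
$$\mathbf P\big(\Delta\ge2\varepsilon+\sigma^2t\big)\le e^{-\sigma^2t^2/2}.$$
Choose $t=\sqrt{2\ln(1/\delta)}/\sigma$ and use $\mathrm{er}_{\mathcal D}\le\mathrm{er}^\gamma_{\mathcal D}$ to obtain (5). Then (6) follows from $M\le16\kappa^2/(\gamma\lambda)+M$. $\square$

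As in Agarwal (2010, Theorem 3 and Corollary 1), the constant $\kappa^2$ can be replaced by elementary graph parameters when $G$ is connected and undirected.

**Theorem 3** (Diameter Bound) *Let $G$ be connected and undirected, with largest degree $d$ and smallest edge weight $w_{\min}$. Suppose any two vertices are joined by a path with at most $\rho$ edges. Then $\kappa^2\le\rho d/w_{\min}$.*

The proof is in Appendix B. The right sides of (5) and (6) increase with $\kappa^2$, which gives the following.

**Corollary 1** (Generalization Bound for Connected, Undirected Graphs) *Under the assumptions of Theorem 3, Theorem 2 remains true with $\rho d/w_{\min}$ in place of $\kappa^2$.*

## 5 Conclusion

The generalization bound for graph ranking follows from strong convexity, Cauchy–Schwarz, symmetry, and Markov's inequality. The estimate of the mean gap, a separate step in the earlier proof, is the case $t=0$ of (7). The same line at $t>0$ does the work of McDiarmid's inequality, with one application of Lemma 2 in place of the martingale and its $m$ applications of Hoeffding's lemma.

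The shorter argument also gives more. For fixed $G$, $M$, $\gamma$ and $\delta$, the remainder in (5) tends to zero as $m\to\infty$ whenever $\lambda m\to\infty$. For $\kappa>0$, the remainder in (6) requires $\lambda\sqrt m\to\infty$. We do not claim that (5) has the best dependence on $\lambda$; sharper dependence on stability is the subject of the longer arguments cited in Sect. 1.

## Appendix A: Agreement of (3) with the graph ranking quadratic program

Agarwal (2010, Eqs. (14)–(16)) specifies the algorithm through a dual quadratic program. In the generalization analysis there, the labels are almost surely distinct, so there are $N=\binom m2$ preferences. (Definition (3) and our proof also allow ties.) For the $p$th preference, of $v_i$ over $v_j$ with penalty $\tau_p$, put $k_p=\widetilde{\mathbf L}^+(\mathbf e_i-\mathbf e_j)$. The algorithm returns $f_\alpha=\sum_p\alpha_pk_p$, where $\alpha$ minimizes
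$$\tfrac12\|f_\alpha\|^2-\sum_p\alpha_p\tau_p\qquad\text{over }\Omega=[0,1/(2\lambda N)]^N.$$

That $f_\alpha=f_R$ is the usual support vector duality. Let
$$\Phi(f,\beta)=\tfrac12\|f\|^2+\sum_p\beta_p\big(\tau_p-\langle f,k_p\rangle\big).$$
The objective in (3) equals $2\lambda\max_{\beta\in\Omega}\Phi(f,\beta)$. The first-order condition for $\alpha$ says that $\alpha$ maximizes $\Phi(f_\alpha,\cdot)$ over $\Omega$. Completing the square shows that $f_\alpha$ minimizes $\Phi(\cdot,\alpha)$ over $\mathcal H$. Thus for every $f\in\mathcal H$,
$$\max_{\beta\in\Omega}\Phi(f_\alpha,\beta)=\Phi(f_\alpha,\alpha)\le\Phi(f,\alpha)\le\max_{\beta\in\Omega}\Phi(f,\beta),$$
so $f_\alpha=f_R$.

Equation (12) of that paper writes the minimum over all $f:V\to\mathbb R$, but its quadratic program and its kernel analysis both work in $\mathcal H$. The restriction is necessary. To see this, take a graph with only self-loops, so that $\widetilde{\mathbf L}=0$ and $\kappa=0$, and let $v$ and $y$ be independent and uniform. Every $f$ has expected error $M/6$. If $n\gg m^2$, the sampled vertices are distinct with high probability. In that case every unrestricted minimizer has zero empirical hinge error, and so violates (6) for $\gamma=1$, $\delta=1/2$ and large $m$.

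## Appendix B: Proof of Theorem 3

This is a condensed form of the argument in Agarwal (2010), which follows Herbster et al. (2005).

*Proof of Theorem 3* Fix $i$, let $f=\widetilde{\mathbf L}^+\mathbf e_i$, and put $x_k=f_k/\sqrt{d_k}$. Then $f_i=\|f\|^2=\widetilde L^+_{ii}$. The positive vector $(\sqrt{d_k})_k$ lies in the null space of $\widetilde{\mathbf L}$, so $\sum_k\sqrt{d_k}f_k=0$, and hence $x_j\le0$ for some $j$. Take a shortest path $Q$ from $v_i$ to $v_j$. By Cauchy–Schwarz and (2),
$$\frac{(\widetilde L^+_{ii})^2}{d_i}=x_i^2\le(x_i-x_j)^2\le\rho\sum_{\{v_k,v_l\}\in Q}(x_k-x_l)^2\le\frac{\rho}{w_{\min}}\|f\|^2=\frac{\rho}{w_{\min}}\widetilde L^+_{ii}.$$
Thus $\widetilde L^+_{ii}\le\rho d_i/w_{\min}\le\rho d/w_{\min}$. $\square$
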